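# Dynamic circuits for thermal states: a measurable loss, minimized in polynomial time in the two-dimensional trivial phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational preparation of a thermal state needs a loss function that can be estimated efficiently and whose optimum lies near the target. Deshpande et al. left this as an open problem for dynamic parameterized quantum circuits. We study the *Landauer loss*, which is the free energy with the entropy replaced by a sum of single-qubit entropy changes at the feedforward operations. For local Hamiltonians on $n$ qubits at any fixed temperature, we prove the following.

1. For every circuit, the loss can be estimated from polynomially many runs. Its excess over the equilibrium free energy bounds the relative entropy to the Gibbs state.
2. An explicit circuit of size $\mathrm{poly}(n/\epsilon)$ brings this excess below $\epsilon$ for every two-dimensional system in the trivial phase. This means that the target is joined to infinite temperature by a given smooth path of Gibbs states with exponentially decaying correlations. In dimension $D\ge3$ the size is $\exp O(\log^{D-1}(n/\epsilon))$.
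3. On bounded-degree graphs of logarithmic cutwidth, polynomial size suffices with no assumption on correlations.

The second result gives a polynomial-time quantum Gibbs sampler for noncommuting two-dimensional Hamiltonians from decay of correlations along a path. It assumes no mixing time, no Markov property and no uniformity over subsystems.

## I. Introduction

Thermal states describe quantum matter in equilibrium, and preparing them is one of the main proposed uses of a quantum computer. Given a Hamiltonian $H$ and an inverse temperature $\beta$, the target is $\rho_\beta=e^{-\beta H}/Z$. A variational algorithm searches for this state by minimizing a loss over a family of circuits. Since the target is mixed, circuits with intermediate measurements and resets are a natural choice [1–3].

A useful loss for this task should meet three requirements.

1. **Measurability:** Polynomially many circuit runs determine the loss to inverse-polynomial accuracy.
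2. **Soundness:** Every circuit whose loss is near the ideal value prepares a state near $\rho_\beta$.
3. **Completeness:** Some circuit of polynomial size has loss near the ideal value.

The energy is measurable, but its minimizer is a ground state. The infidelity and the free energy are sound, but in general they cannot be estimated efficiently. Deshpande et al. [1] met this difficulty in their study of dynamic parameterized quantum circuits (DPQCs). Their circuits approximated thermal states well when trained on the infidelity, and less well with a scalable method. They posed the construction of a scalable loss with the correct optimum as an open problem [1, Sec. V C].

This work solves that problem for a broad class of Hamiltonians. A DPQC changes its entropy only through single-qubit operations, so the entropy can be bounded by watching one qubit at a time. This gives measurability and soundness.

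Completeness is the hard part. The entropy bound is tight only for circuits that are thermodynamically reversible, so we must prepare Gibbs states both efficiently and reversibly. For the two-dimensional systems treated here, even efficient preparation was, to our knowledge, open.

### A. Structure of this work

Section I B summarizes the results. Section II defines the loss and proves its general properties. Section III states the completeness theorem, explains its proof and compares it with existing Gibbs samplers. Sections IV and V discuss limitations and open questions. The appendices contain the full proof of completeness.

### B. Results and contributions

#### 1. The Landauer loss

Let $\rho$ be the output of a DPQC with feedforward operations $\mathcal F_1,\dots,\mathcal F_m$. Let $\sigma_j$ be the reduced state of the qubit entering $\mathcal F_j$. With $S$ the von Neumann entropy in nats, define

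$$
L=\beta\,\mathrm{Tr}(H\rho)-\sum_{j=1}^m\big[S(\mathcal F_j(\sigma_j))-S(\sigma_j)\big]. \tag{1}
$$

**Theorem 1 (Measurability and soundness, informal).** *For every DPQC and every local Hamiltonian, $L$ can be estimated efficiently and satisfies*

$$
L+\ln Z\ \ge\ S(\rho\|\rho_\beta).
$$

The loss also inherits the absence of barren plateaus proved for the energy in Ref. [1].

#### 2. Completeness from decay of correlations

**Theorem 2 (Completeness, informal).** *Fix $\beta$. Let $H$ be a local Hamiltonian on a two-dimensional lattice. Suppose we are given a smooth path of local Hamiltonians from $0$ to $H$ whose Gibbs states have a uniformly bounded correlation length. Then a classical algorithm constructs, in time $\mathrm{poly}(n/\epsilon)$, a DPQC with $O(\log(n/\epsilon))$ ancillas and*

$$
L\le-\ln Z+\epsilon .
$$

Along the path $sH$, this covers every temperature that can be reached by cooling while the correlation length stays bounded. Other paths may go around a phase transition. The formal statement, Theorem 4, also treats higher dimensions, graphs of small cutwidth, and systems that satisfy a Poincaré inequality.

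#### 3. Consequences

Under the assumptions of Theorem 2, there is a polynomial-size architecture in which every near-minimizer of $L$ is close to $\rho_\beta$ in trace distance.

The theorem is also a result about Gibbs sampling. The general algorithms based on decay of correlations take quasi-polynomial time in two dimensions, and they assume decay in the Gibbs state of every subsystem [4, 5]. Theorem 2 takes polynomial time and uses decay only in the full system, along the path.

## II. The Landauer loss

### A. Dynamic circuits

We use the model of Ref. [1]. A DPQC acts on $n$ system qubits and some ancillas, all initially in $|0\rangle$. It consists of two-qubit unitaries and single-qubit feedforward operations. A feedforward operation measures a qubit with some probability and applies a unitary conditioned on the outcome, which is then forgotten. Two special cases are *dephasing* and *reset* to $|0\rangle$.

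By convention, the last operation on each ancilla is a reset. Discarded ancillas are thereby accounted for in Eq. (1).

### B. Soundness, measurability and absence of barren plateaus

**Theorem 3 (Formal version of Theorem 1).** *Let $H$ be a sum of $\mathrm{poly}(n)$ terms of bounded norm, each acting on a bounded number of qubits. Consider any DPQC with $m$ feedforward operations.*

*(i) Let $I_j\ge0$ be the decrease, caused by $\mathcal F_j$, in the mutual information between its qubit and all other qubits. Then*

$$
L+\ln Z=S(\rho\|\rho_\beta)+\sum_{j=1}^m I_j. \tag{2}
$$

*The inequality $L+\ln Z\ge S(\rho\|\rho_\beta)$ remains true if the unitaries are replaced by arbitrary unital channels.*

*(ii) With probability at least $2/3$, $L$ can be estimated to accuracy $\epsilon$ from $\mathrm{poly}(n,m,\beta,1/\epsilon)$ runs of initial segments of the circuit.*

*(iii) If a random DPQC ends with independent single-qubit gates from a 2-design on the system qubits, then $\mathrm{Var}\,L\ge\beta^2\,\mathrm{Var}\,\mathrm{Tr}(H\rho)$.*

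*Proof.* (i) The total entropy equals the entropy of one qubit, plus that of the rest, minus their mutual information. Hence $\mathcal F_j$ changes the total entropy by $S(\mathcal F_j(\sigma_j))-S(\sigma_j)+I_j$. Data processing gives $I_j\ge0$. The total entropy starts at zero, is unchanged by unitaries, and ends at $S(\rho)$. Therefore

$$
L=\beta\,\mathrm{Tr}(H\rho)-S(\rho)+\sum_jI_j,
$$

which is Eq. (2). Unital channels cannot decrease entropy, so they only add nonnegative terms to the right side.

(ii) Estimate the energy term by term. Estimate $\sigma_j$ by stopping the circuit before $\mathcal F_j$ and measuring Pauli operators on one qubit. Qubit states satisfy

$$
|S(\sigma)-S(\sigma')|\le2\|\sigma-\sigma'\|_1^{1/2}, \tag{3}
$$

so it suffices to know each $\sigma_j$ to accuracy $O(\epsilon^2/m^2)$.

(iii) The sum in Eq. (1) does not depend on the final gates. Averaging the energy over these gates gives the constant $2^{-n}\mathrm{Tr}H$. The two parts of $L$ are therefore uncorrelated. ∎

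By part (iii), the variance bounds of Ref. [1] for constant feedforward distance carry over to $L$.

### C. Why look inside the circuit?

A standard argument shows that a fixed number of copies of the output cannot certify a thermal state against all larger circuits, even for $H=0$.

**Observation 1.** *Let $n$ be even, and let a test accept $\ell$ copies of the maximally mixed state with probability $p$. There is a DPQC of size $\mathrm{poly}(n,\ell)$ whose output has rank at most $2^{n/2}$ and is accepted with probability at least $p-\ell^22^{-n/2}$.*

To see this, draw $F:\{0,1\}^{n/2}\to\{0,1\}^n$ from an efficient $\ell$-wise independent family, and output $F(r)$ for a uniform seed $r$. Averaged over $F$, the $\ell$ outputs are independent and uniform unless two seeds coincide. Some $F$ does at least as well as the average.

### D. Relation to existing loss functions

Equation (2) is a form of the second law of thermodynamics, and the entropy accounting behind it is not new. It underlies modern proofs of Landauer's principle [6, 7] and the dissipation cost of local operations [8]. Dissipated work is known to bound the distance from equilibrium [9], and it serves as a loss for classical stochastic normalizing flows [10].

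Several variational methods avoid entropy estimation by applying a unitary to a mixture whose entropy is known or can be sampled [11–13]. For a product input, their loss is the special case of Eq. (1) in which all feedforward comes first. Work on dissipative circuits has instead used the infidelity [1, 2] or approximations to the entropy [3]. What is added here is a proof that the optimum of Eq. (1) can be approached efficiently for interacting, noncommuting systems.

## III. Completeness

### A. Setting and formal statement

The $n\ge2$ system qubits occupy the vertices of a bounded-degree graph $\Lambda$. A *path* is a family

$$
H(s)=\sum_Xh_X(s),\qquad 0\le s\le1,\qquad H(0)=0,\quad H(1)=H.
$$

Here $X$ ranges over distinct vertex sets of bounded diameter, and $h_X(s)$ acts on $X$. Each term is twice continuously differentiable, with $\|h_X\|,\|h_X'\|,\|h_X''\|\le1$, and has efficiently computable entries. Write $\rho_s=e^{-\beta H(s)}/Z_s$.

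From now on $\beta>0$ is fixed. Implied constants and degrees of polynomials may depend on $\beta$, on the degree and interaction range, and on the constants $D,b,\xi$ and the moment bound on $\nu$ introduced below.

We use the notation

$$
\|A\|_\rho^2=\mathrm{Tr}(\rho A^\dagger A),\qquad
\mathrm{Cov}_s(A,B)=\mathrm{Tr}(\rho_sAB)-\mathrm{Tr}(\rho_sA)\,\mathrm{Tr}(\rho_sB),
$$

and $A(t)=e^{iH(s)t}Ae^{-iH(s)t}$. For a probability measure $\nu$ on $\mathbb R$ with $\int|t|\,d\nu=O(1)$, put

$$
\mathcal E_s(g)=\sum_P\int\big\|[P(t),g]\big\|_{\rho_s}^2\,d\nu(t), \tag{4}
$$

where $P$ runs over the $3n$ single-qubit Pauli operators. The main case is the point mass at $t=0$.

**Definition 1 (Cutwidth).** A vertex set *cuts* a term $h_X$ if $X$ meets both the set and its complement in $\Lambda$. The cutwidth $\chi(B)$ of $B\subseteq\Lambda$ is the minimum, over orderings of $B$, of the largest number of terms cut by an initial segment. The set $B$ itself counts as an initial segment.

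**Theorem 4 (Formal version of Theorem 2).** *Let $H(s)$ be a path and let $0<\epsilon<1/2$. Suppose that one of the following holds.*

*(a) $\Lambda$ is a box in $\mathbb Z^D$. There are constants $b,\xi$ such that, for every $s$ and all operators $A,B$ whose supports are at distance $r\ge1$,*

$$
|\mathrm{Cov}_s(A,B)|\le n^be^{-r/\xi}\|A\|\|B\|. \tag{5}
$$

*In this case $T=\mathrm{poly}(n/\epsilon)\exp O(\log^{D-1}(n/\epsilon))$, which is polynomial for $D\le2$.*

*(b) $\chi(\Lambda)\le\chi$. In this case $T=\mathrm{poly}(n/\epsilon)\,e^{O(\chi)}$.*

*(c) $H(s)=sH$, and there are $\nu$ and $0<\lambda\le1$ such that*

$$
\lambda\,\mathrm{Tr}\big(\rho_s^{1/2}g\rho_s^{1/2}g\big)\le\mathcal E_s(g)
$$

*for every $s$ and every Hermitian $g$ with $\mathrm{Tr}(\rho_sg)=0$. In this case $T=\mathrm{poly}(n/(\epsilon\lambda))$.*

*Then a classical algorithm, given the path and the parameters of the hypothesis, constructs in time $\mathrm{poly}(T)$ a DPQC with*

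$$
L\le-\ln Z+\epsilon .
$$

*The circuit has at most $T$ operations and $O(\log T)$ ancillas. Its only feedforward operations are dephasing and reset.*

Case (b) is polynomial for chains, bounded-degree trees and strips of width $O(\log n)$, at every fixed temperature.

Case (c) connects the theorem to Lindbladian samplers. The Dirichlet form of the sampler of Ref. [14], with Pauli jumps, is an average of squared commutators with filtered, time-evolved Pauli operators [5, 15]. Parseval's identity bounds it by a constant times Eq. (4) for a suitable $\nu$. A spectral gap along the path therefore implies (c).

### B. Proof idea

Annealing does not require the dynamics to mix from every initial state. It only has to erase the lag created by a small change in $s$, and this lag is proportional to $\rho_s'=d\rho_s/ds$. Observables that survive a long period of local thermalization nearly commute with all local Pauli operators. It is therefore enough to show that such observables cannot detect $\rho_s'$.

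**Definition 2.** A number $0<\eta\le1$ is *admissible at accuracy $\delta$* if, for some $\nu$ as above, every $s$, and every Hermitian $g$ with $\|g\|\le1$,

$$
\mathcal E_s(g)\le\eta^2\quad\Longrightarrow\quad|\mathrm{Tr}(g\rho_s')|\le\delta .
$$

**Proposition 5 (Static step).** *Let $0<\delta<1/2$. In cases (a), (b) and (c) of Theorem 4, there is an admissible $\eta$ for which $\ln(1/\eta)$ is, respectively,*

$$
O\big(\log(n/\delta)+\log^{D-1}(n/\delta)\big),\qquad O\big(\log(n/\delta)+\chi\big),\qquad O\big(\log(n/(\delta\lambda))\big).
$$

To prove this in case (a), we replace $g$ by an observable that acts trivially on a box of side $O(\log(n/\delta))$ and then apply Eq. (5). The replacement is made by swapping the box, one qubit at a time, with a thermal copy of itself. A partial swap alters only the terms along a cut. The cost is thus exponential in the surface of the box, and in two dimensions that surface is logarithmic. The details are in Appendix B.

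**Proposition 6 (Dynamic step).** *Let $0<\delta<1/2$, and let $\eta$ be admissible at accuracy $\delta$ for a path. One can construct, in time $\mathrm{poly}(n/(\delta\eta))$, a DPQC with $O(\log(n/(\delta\eta)))$ ancillas and $L\le-\ln Z+O(n\delta)$. Its only feedforward operations are dephasing and reset.*

Here the ancillas form a small heat bath with evenly spaced energy levels, whose thermal state is a product state. The system interacts with this bath through gates that almost conserve total energy, and the bath is then reset. Near-conservation of energy is what keeps the loss small. The details are in Appendix C.

*Proof of Theorem 4.* Apply Propositions 5 and 6 with $\delta=c\epsilon/n$ for a small enough constant $c$. ∎

### C. Consequences

**Corollary 7.** *Under any of the hypotheses of Theorem 4, the following hold.*

*(i) Make all gates of the constructed circuit free parameters. Every setting whose loss is within $\epsilon$ of the minimum prepares a state within trace distance $\sqrt\epsilon$ of $\rho_\beta$.*

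*(ii) In time $\mathrm{poly}(T)$, a quantum computer prepares $\rho_\beta$ to trace distance $\sqrt\epsilon$ and estimates $\ln Z$ to accuracy $2\epsilon$ with probability at least $2/3$.*

*(iii) A unitary circuit of size at most $T$ maps a product of single-qubit mixed states to a state within relative entropy $\epsilon$ of $\rho_\beta\otimes\bigotimes_j\sigma_j$, for some single-qubit states $\sigma_j$.*

*Proof.* In (i), Eq. (2) gives $S(\rho\|\rho_\beta)\le2\epsilon$, and Pinsker's inequality applies. For (ii), run the constructed circuit and estimate its loss.

For (iii), use a fresh qubit in place of each reset. In the circuit of Appendix C, dephasing serves only to prepare independent biased bits. The circuit thus becomes a unitary acting on a product state $\pi$. If $\pi_{\rm out}$ is its output and $j$ runs over the resets, then

$$
S\Big(\pi_{\rm out}\,\Big\|\,\rho_\beta\otimes\bigotimes_j\sigma_j\Big)
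=-S(\pi)+\beta\,\mathrm{Tr}(H\rho)+\ln Z+\sum_jS(\sigma_j)=L+\ln Z .\qquad∎
$$

Once $\ln Z$ has been estimated, Eq. (2) gives a measurable error bound for *any* other DPQC, including a much smaller one found by heuristic training.

### D. Relation to existing Gibbs samplers

Brandão and Kastoryano [4] prepared Gibbs states using channels on regions of logarithmic diameter. They assumed decay of correlations and an approximate Markov property, both uniformly over subsystems. Chen and Rouzé [5] removed the Markov assumption. Without further hypotheses, the running time is $\exp O(\log^D(n/\epsilon))$.

Theorem 4(a) lowers the exponent by one. Its hypothesis is not directly comparable to theirs: it concerns a whole path, but only the full system. Paths with a stable form of clustering have also been used to define thermal phases through local channel circuits [16].

Polynomial and faster bounds are known under other conditions. These include high temperature [15], strong forms of correlation decay [17], quantum Dobrushin–Shlosman conditions [18], and conditions under which local recovery maps can be implemented efficiently [19]. Spin chains mix rapidly [20], and their Gibbs states are mixtures of constant-depth states [21]. Preparation at a cost exponential in the size of a cut goes back to Bilgin and Boixo [22]. The new content of cases (b) and (c) is therefore mainly the bound on the loss. In case (a), we know of no earlier polynomial bound for noncommuting two-dimensional systems, even without the requirement on the loss.

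The proof borrows several ideas.

- Chen and Rouzé [5] showed that long thermalization makes local commutators small without any spectral gap, and they used Hölder-type estimates to compare weighted norms. Their cost for removing a region is exponential in its volume.
- The swap argument is a quantum version of the canonical-path bound for classical Glauber dynamics in terms of cutwidth [23].
- Annealing has been analyzed classically without a full Poincaré inequality [24, 25].
- The bath combines Creutz's demon [26] with the energy ladder of quantum thermodynamics [27]. Gibbs preparation by repeated interactions with a reset bath is studied, for example, in Ref. [28].

## IV. Caveats and criticisms

1. **Training from a random start.** Theorem 4 computes a nearly optimal parameter setting directly. It does not show that gradient descent finds one from a random initialization. Theorem 3(iii) is only a variance bound.
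2. **The loss is one-sided.** An irreversible circuit can prepare $\rho_\beta$ accurately and still have a large loss, because of the terms $I_j$ in Eq. (2).
3. **Large polynomials.** The degrees grow with $\beta$ and $\xi$ and have not been optimized. The construction is not proposed for present hardware.
4. **Phase transitions.** Case (a) gives no guarantee for a path on which the correlation length diverges.

## V. Outlook and conclusions

The feedforward operations of a dynamic circuit give a measurable lower bound on the entropy of its output. We have shown that polynomial-size circuits nearly saturate this bound for every two-dimensional Gibbs state in the trivial phase. In that regime the Landauer loss is measurable, sound and complete.

Two questions stand out. The first is whether Eq. (5), or its version with a constant prefactor, permits polynomial time in three dimensions. The second is how far training can shrink the circuits constructed here. Equation (2) makes the second question accessible to experiment, since every reduction in the loss tightens a rigorous error bound.

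## Appendix A: Notation and standard facts

Let each term of the Hamiltonian act on at most $k$ qubits, and let each qubit belong to at most $k'$ terms. Both are constants, and there are $O(n)$ terms. Put $u_0=1/(4kk')$.

**Fact 1 (Short imaginary times).** If $A$ acts on at most $k$ qubits and $|u|\le u_0$, then $\|e^{uH}Ae^{-uH}\|\le2\|A\|$.

Indeed, in a nested commutator the $i$th term can be chosen in at most $ikk'$ ways. Hence $\|\mathrm{ad}_H^j(A)\|\le j!\,(2kk')^j\|A\|$, and summing the Taylor series gives the claim.

**Fact 2 (Quantum belief propagation [29, 30]).** There is a probability density $f_\beta$ with exponential tails such that, for Hermitian $g$,

$$
\mathrm{Tr}(g\rho_s')=-\beta\sum_X\mathrm{Re}\,\mathrm{Cov}_s(V_X,g),\qquad
V_X=\int f_\beta(t)\,e^{iH(s)t}h_X'(s)e^{-iH(s)t}\,dt . \tag{A1}
$$

Each $V_X$ is Hermitian with $\|V_X\|\le1$. On $\mathbb Z^D$, the Lieb–Robinson bound [31] places $V_X$ within $O(e^{-cr})$ of an operator of norm at most one supported within distance $r$ of $X$. Here $c>0$ is a constant.

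**Fact 3 (Data processing [32]).** Let $\omega,\tilde\omega$ be full-rank states, $0\le Y\le I$ with $Y\neq 0$, and $0<\alpha\le1$. Monotonicity of the Petz–Rényi divergence under the measurement $\{Y,I-Y\}$ gives

$$
(\mathrm{Tr}\,\tilde\omega Y)^{1+\alpha}(\mathrm{Tr}\,\omega Y)^{-\alpha}\le\mathrm{Tr}\big(\tilde\omega^{1+\alpha}\omega^{-\alpha}\big).
$$

**Fact 4 (Derivatives).** Duhamel's formula and Hölder's inequality give

$$
\|\rho_s'\|_1=O(n),\qquad\|\rho_s''\|_1=O(n^2),\qquad
(\ln Z_s)'=-\beta\,\mathrm{Tr}(\rho_sH'(s)),\qquad(\ln Z_s)''=O(n^2).
$$

They also give $\|[K,\omega]\|_1\le\beta\|[K,H_0]\|$ whenever $\omega$ is the Gibbs state of a Hamiltonian $H_0$.

## Appendix B: The static step

Fix $s$ and write $\rho=\rho_s$. Set

$$
\alpha=\min\{1,u_0/\beta\},\qquad\mu=\alpha/(1+\alpha).
$$

The next lemma needs no assumption on correlations.

**Lemma 8 (Removing a region at surface cost).** *Let $g$ be Hermitian, with $\|g\|\le1$ and $\sum_P\|[P,g]\|_\rho^2\le\eta^2$. For every $B\subseteq\Lambda$ there is a Hermitian $g_B$, acting trivially on $B$, such that $\|g_B\|\le1$ and*

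$$
\|g-g_B\|_\rho\le2|B|\big(e^{4\beta\chi(B)}\eta\big)^\mu .
$$

*Proof.* Add a copy $B'$ of the qubits in $B$. Let $H_{B'}$ be the sum of the terms $h_X(s)$ with $X\subseteq B$, placed on this copy. Put $H_0=H(s)+H_{B'}$. Its Gibbs state is $\omega=\rho\otimes\rho_{B'}$. Let $G=g\otimes I$.

Choose an ordering of $B$ that attains $\chi=\chi(B)$. Let $W_j$ swap the $j$th qubit with its copy, and let $T_j=W_1\cdots W_j$, with $T_0=I$. The swaps commute, so

$$
T_{|B|}GT_{|B|}-G=\sum_{j=1}^{|B|}T_{j-1}X_jT_{j-1},\qquad X_j=W_jGW_j-G . \tag{B1}
$$

*Step 1: each $X_j$ is small in $\omega$.* We have $X_j=W_j[G,W_j]$ and $W_j=\frac12(I+\sum_PP\otimes P)$, where $P$ runs over the three Pauli operators on the $j$th qubit. Multiplication on the left by a unitary preserves $\|\cdot\|_\omega$. Hence

$$
\|X_j\|_\omega\le\tfrac12\sum_P\|[g,P]\|_\rho\le\eta .
$$

Also, $X_j$ is Hermitian and $\|X_j\|\le2$.

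*Step 2: change of state.* Let $\tilde\omega=T_{j-1}\omega T_{j-1}$. This is the Gibbs state of $\tilde H=T_{j-1}H_0T_{j-1}$, and it has the same partition function as $\omega$.

Terms contained in the swapped set occur in both copies and are merely exchanged. Terms disjoint from that set do not move. Each cut term occurs in at most two copies. Thus $V=\tilde H-H_0$ is a sum of at most $4\chi$ operators of norm at most one, each acting on at most $k$ qubits.

The operator $C(u)=e^{-u\tilde H}e^{uH_0}$ satisfies

$$
C'(u)=-C(u)\,e^{-uH_0}Ve^{uH_0}.
$$

Fact 1, applied to $H_0$, gives $\|C(u)\|\le e^{8\chi u}$ for $0\le u\le u_0$. Since $\alpha\beta\le u_0$,

$$
\mathrm{Tr}\big(\tilde\omega^{1+\alpha}\omega^{-\alpha}\big)=\mathrm{Tr}\big(\tilde\omega\,C(\alpha\beta)\big)\le e^{8\alpha\beta\chi}.
$$

If $X_j\ne0$, apply Fact 3 with $Y=X_j^2/4$. Step 1 gives $\mathrm{Tr}\,\omega Y\le\eta^2$, so $\mathrm{Tr}\,\tilde\omega Y\le(e^{8\beta\chi}\eta^2)^\mu$. In all cases,

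$$
\|T_{j-1}X_jT_{j-1}\|_\omega=\|X_j\|_{\tilde\omega}\le2\big(e^{4\beta\chi}\eta\big)^\mu. \tag{B2}
$$

*Step 3: remove the copy.* The map $\Gamma(A)=\mathrm{Tr}_{B'}[(I\otimes\rho_{B'})A]$ is unital and completely positive, and $\mathrm{Tr}(\rho\,\Gamma(A))=\mathrm{Tr}(\omega A)$. The Kadison–Schwarz inequality gives $\|\Gamma(A)\|_\rho\le\|A\|_\omega$.

We have $\Gamma(G)=g$. The operator $g_B=\Gamma(T_{|B|}GT_{|B|})$ is Hermitian, has norm at most one, and acts trivially on $B$. Applying $\Gamma$ to Eq. (B1) and using Eq. (B2) completes the proof. ∎

**Proof of Proposition 5.** In cases (a) and (b), let $\nu$ be the point mass at zero, so that Lemma 8 applies whenever $\mathcal E_s(g)\le\eta^2$. Since $\|V_X\|\le1$, the Cauchy–Schwarz inequality gives

$$
|\mathrm{Cov}_s(V_X,g)|\le\|g-g_B\|_\rho+|\mathrm{Cov}_s(V_X,g_B)|. \tag{B3}
$$

*Case (a).* For each $X$, let $B$ be the intersection of $\Lambda$ with a cube of side $O(R)$ that contains all sites within distance $2R$ of $X$. Lexicographic order shows that $\chi(B)\le CR^{D-1}$ for a constant $C$.

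Truncate $V_X$ to distance $R$ using Fact 2. The truncated operator is at distance at least $R$ from the support of $g_B$. Equation (5) therefore bounds the last term of Eq. (B3) by $O(e^{-cR})+n^be^{-R/\xi}$. Summing over $X$ in Eq. (A1), and using $|B|\le n$, gives

$$
|\mathrm{Tr}(g\rho_s')|\le O(n^2)\big(e^{4\beta CR^{D-1}}\eta\big)^\mu+O(n)\big(e^{-cR}+n^be^{-R/\xi}\big).
$$

A radius $R=O(\log(n/\delta))$ makes the second term at most $\delta/2$. The first is at most $\delta/2$ for

$$
\eta=e^{-4\beta CR^{D-1}}\big(c'\delta/n^2\big)^{1/\mu},
$$

where $c'$ is a small constant.

*Case (b).* Take $B=\Lambda$. Then $g_B$ is a multiple of the identity, and the last term of Eq. (B3) vanishes. The value $\eta=e^{-4\beta\chi}(c'\delta/n^2)^{1/\mu}$ is admissible.

*Case (c).* Let $\hat H=H-\mathrm{Tr}(\rho H)$ and $\hat g=g-\mathrm{Tr}(\rho g)$. Then $\rho_s'=-\beta\hat H\rho$, and $\hat H$ commutes with $\rho$. By the Cauchy–Schwarz inequality and the hypothesis,

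$$
|\mathrm{Tr}(g\rho_s')|=\beta\big|\mathrm{Tr}(\rho^{1/2}\hat H\rho^{1/2}\hat g)\big|\le\beta\|H\|\sqrt{\mathcal E_s(g)/\lambda}.
$$

The value $\eta=c'\delta\sqrt\lambda/n$ is admissible. ∎

## Appendix C: The dynamic step

Let $\eta$ be admissible at accuracy $\delta$. Set

$$
\kappa=\min\{1,2u_0/\beta\},\qquad a=(\delta\eta^2/n^2)^{1/\kappa},\qquad\Omega=\lceil\beta^{-1}\ln(1/a)\rceil,
$$

$$
N=\lceil(48n/a^4)^2\rceil,\qquad J=\lceil n^2/\delta\rceil .
$$

Let $1/\Delta$ be the smallest integer that is at least $\max\{1/a,\ 24\beta n/a^4,\ \beta JN/\delta\}$. Put $\tau=\pi/\Delta$, and let $Q=2^q$ be the smallest power of two with $Q\Delta\ge2\Omega+1$. All these parameters and their inverses are $\mathrm{poly}(n/(\delta\eta))$. They satisfy

$$
12n\big(2N^{-1/2}+\beta\Delta\big)\le a^4,\qquad JN\beta\Delta\le\delta,\qquad\Delta\le a. \tag{C1}
$$

In the next two subsections $s$ is fixed, and we write $\rho=\rho_s$.

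### 1. A bath that almost conserves energy

The bath consists of $q$ ancillas, read as a binary number $x\in\{0,\dots,Q-1\}$. Its Hamiltonian is $H_A|x\rangle=\Delta x|x\rangle$. This is a sum of single-qubit terms, so its Gibbs state $\gamma$ is a product of biased bits. A rotation followed by dephasing prepares each bit.

Put

$$
H_{\rm tot}=H(s)+H_A,\qquad\omega=\rho\otimes\gamma,\qquad
\Pi(t)=e^{iH_At}\,|+\rangle\langle+|^{\otimes q}\,e^{-iH_At}.
$$

Let $w(t)=\cos(\Delta t/2)$, which vanishes at $t=\pm\tau$. For each single-qubit Pauli operator $P$, define

$$
K_P=\frac Q{2\tau}\int_{-\tau}^{\tau}w(t)\,P(t)\otimes\Pi(t)\,dt,\qquad U_P=e^{-iaK_P}. \tag{C2}
$$

**Lemma 9 (Near-conservation of energy).** *We have*

$$
\|K_P\|\le1,\qquad\|U_P^\dagger H_{\rm tot}U_P-H_{\rm tot}\|\le\Delta,\qquad\|U_P\omega U_P^\dagger-\omega\|_1\le\beta\Delta .
$$

*Proof.* Since $Q\langle x|\Pi(t)|y\rangle=e^{i\Delta(x-y)t}$, we have $\frac Q{2\tau}\int_{-\tau}^\tau\Pi(t)\,dt=I$. Integrating the operator inequalities $\pm w(t)P(t)\otimes\Pi(t)\le I\otimes\Pi(t)$ gives $\|K_P\|\le1$.

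The map $i[H_{\rm tot},\cdot]$ acts on $P(t)\otimes\Pi(t)$ as $d/dt$. Integration by parts shows that $i[H_{\rm tot},K_P]$ is the integral in Eq. (C2) with $w$ replaced by $-w'$. Its norm is therefore at most $\max|w'|=\Delta/2$. Integrating over the rotation angle from $0$ to $a\le1$ gives the second bound. The third follows in the same way from Fact 4. ∎

A *collision* uses the bath and a uniformly random control register with between $6n$ and $12n$ values. Of these values, $3n$ select the gates $U_P$, and the others select the identity. All ancillas are then reset. Let $\Phi$ be the resulting channel on the system.

Let $\mathcal D$ evolve the system under $H(s)$ for a random time $t$. The time is uniform on an evenly spaced grid covering $[-\tau/4,\tau/4]$ with spacing at most $a$. It is selected by $O(\log(\tau/a))$ random bits, which are then reset. One *stage* of the circuit is

$$
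\mathcal R_s=\Phi^N\circ\mathcal D .
$$

Since $\mathcal D(\rho)=\rho$, Lemma 9 gives

$$
\|\mathcal R_s(\rho_s)-\rho_s\|_1\le N\beta\Delta. \tag{C3}
$$

### 2. A stage erases the lag

**Lemma 10 (Surviving observables).** *Let $f$ be Hermitian with $\|f\|\le1$, and let $g=(\Phi^\dagger)^N(f)$. For every $P$,*

$$
\frac1{2\tau}\int_{-\tau}^\tau w(t)^2\,\big\|[P(t),g]\big\|_\rho^2\,dt=O(a^\kappa).
$$

*Proof.* *Step 1: $g$ nearly commutes with $K_P$.* A collision does nothing with probability at least $1/2$, so $\Phi=(\mathrm{id}+\Psi)/2$ for some channel $\Psi$. The binomial distributions for $N$ and $N+1$ fair coins are at $\ell_1$ distance at most $N^{-1/2}$. Expanding in powers of $\Psi^\dagger$ therefore gives $\|\Phi^\dagger(g)-g\|\le N^{-1/2}$. Also $\|g\|\le1$.

Let $G=g\otimes I$, and let $U$ be the random gate of a collision. By Lemma 9,

$$
\begin{aligned}
\mathbb E\,\|U^\dagger GU-G\|_\omega^2
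&=\mathbb E\,\mathrm{Tr}(U\omega U^\dagger G^2)+\mathrm{Tr}(\rho g^2)-2\,\mathrm{Re}\,\mathrm{Tr}\big(\rho\,g\,\Phi^\dagger(g)\big)\\
&\le\beta\Delta+2N^{-1/2}.
\end{aligned}
$$

Each $U_P$ has probability at least $1/(12n)$, so Eq. (C1) gives $\|U_P^\dagger GU_P-G\|_\omega\le a^2$. Taylor's theorem gives $\|U_P^\dagger GU_P-G-ia[K_P,G]\|\le2a^2$. Hence

$$
\|[K_P,G]\|_\omega\le3a. \tag{C4}
$$

*Step 2: low frequencies.* The blocks of $K_P$ are $\langle x|K_P|y\rangle=A_{x-y}$, where

$$
A_j=\frac1{2\tau}\int_{-\tau}^\tau w(t)P(t)e^{i\Delta jt}\,dt,\qquad j\in\mathbb Z.
$$

By Parseval's identity, the quantity in the lemma equals $\sum_{j}\|[A_j,g]\|_\rho^2$. On the other hand,

$$
\|[K_P,G]\|_\omega^2=\sum_{x,y=0}^{Q-1}\gamma_y\,\|[A_{x-y},g]\|_\rho^2 .
$$

Suppose $\Delta|j|\le\Omega$ and $\Omega\le\Delta y<\Omega+1$. Then $x=y+j$ lies in $\{0,\dots,Q-1\}$. These values of $y$ have total probability at least $(1-e^{-\beta})e^{-\beta\Omega}$. Equation (C4) now gives

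$$
\sum_{\Delta|j|\le\Omega}\|[A_j,g]\|_\rho^2\le\frac{9a^2e^{\beta\Omega}}{1-e^{-\beta}}=O(a).
$$

*Step 3: high frequencies.* For $j\ne0$, move the contour defining $A_j$ to $\mathrm{Im}\,t=\pm u_0$, with the sign of $j$. Fact 1 gives $\|P(t)\|\le2$ throughout the strip.

The horizontal segment contributes $e^{-u_0\Delta|j|}B_j^\pm$. Here $B_j^\pm$ are the Fourier coefficients of $w(t\pm iu_0)P(t\pm iu_0)$, a function of norm at most $4$. By Parseval's identity, $\sum_j\|[B_j^\pm,g]\|_\rho^2\le64$.

On the vertical segments, $|w(\pm\tau+iu)|=\sinh(\Delta|u|/2)\le\Delta|u|$. Together they contribute an operator of norm at most

$$
\frac2{\tau}\int_0^\infty\Delta u\,e^{-\Delta|j|u}\,du\le\frac1{j^2}.
$$

Since $\Omega\ge1$, it follows that

$$
\sum_{\Delta|j|>\Omega}\|[A_j,g]\|_\rho^2=O\big(e^{-2u_0\Omega}+\Delta^3\big)=O(a^\kappa).
$$

Adding the two frequency ranges proves the lemma. ∎

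**Lemma 11 (Erasing the lag).** *$\|\mathcal R_s(\rho_s')\|_1=O(\delta)$.*

*Proof.* Let $f$ and $g$ be as in Lemma 10. Then $\mathcal R_s^\dagger(f)=\mathbb E_t\,g(t)$, where $t$ is the random time in $\mathcal D$.

Put $\varphi_P(t)=\|[P(t),g]\|_\rho^2$. This function is at most $4$. It is $O(1)$-Lipschitz, because $\|[H(s),P]\|=O(1)$. Time invariance of $\rho$ gives

$$
\mathcal E_s(g(t))=\sum_P\int\varphi_P(t'-t)\,d\nu(t').
$$

We average each summand over $t$.

- Replacing the grid by the continuous uniform distribution costs $O(a)$.
- The times $|t'|>\tau/4$ have $\nu$-measure $O(1/\tau)=O(a)$.
- For the remaining times, $|t'-t|\le\tau/2$. There $w^2\ge1/2$, so Lemma 10 bounds the average by $O(a^\kappa)$.

Thus $\mathbb E_t\,\mathcal E_s(g(t))=O(na^\kappa)$. By Markov's inequality, $\mathcal E_s(g(t))>\eta^2$ has probability $O(na^\kappa/\eta^2)=O(\delta/n)$.

On that event, $|\mathrm{Tr}(g(t)\rho_s')|\le\|\rho_s'\|_1=O(n)$. Otherwise admissibility bounds it by $\delta$. Hence $|\mathrm{Tr}(f\,\mathcal R_s(\rho_s'))|=O(\delta)$. Taking the supremum over $f$ proves the claim. ∎

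### 3. Proof of Proposition 6

Let $s_i=i/J$. Prepare $\varrho_0=I/2^n=\rho_{s_0}$ with Hadamard gates and dephasing. Then apply the stages in order, so that $\varrho_i=\mathcal R_{s_i}(\varrho_{i-1})$.

*The state follows the path.* By Fact 4, $\rho_{s_{i-1}}$ differs from $\rho_{s_i}-\rho_{s_i}'/J$ by $O(n^2/J^2)$ in trace norm. Equation (C3) and Lemma 11 give

$$
\|\mathcal R_{s_i}(\rho_{s_{i-1}})-\rho_{s_i}\|_1\le N\beta\Delta+O(\delta/J)+O(n^2/J^2)=O(\delta/J).
$$

Channels contract the trace norm, so these errors at most add up:

$$
\|\varrho_i-\rho_{s_i}\|_1=O(\delta)\qquad\text{for every }i. \tag{C5}
$$

*The loss follows the free energy.* Let $L_i$ be the loss of the circuit up to the end of stage $i$, evaluated with $H(s_i)$. Initially $L_0=-n\ln2=-\ln Z_{s_0}$.

Consider one collision. Assign zero energy to the control qubits, so that every ancilla $j$ starts in the Gibbs state $\gamma^{(j)}$ of its own single-qubit Hamiltonian. Let $\sigma_j$ be its state when it is reset. Preparing and resetting this ancilla adds to the loss the amount

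$$
S(\sigma_j)-S(\gamma^{(j)})\le-\mathrm{Tr}\big[(\sigma_j-\gamma^{(j)})\ln\gamma^{(j)}\big].
$$

The inequality is the nonnegativity of $S(\sigma_j\|\gamma^{(j)})$. The right side is $\beta$ times the energy gained by the ancilla. Including the energy term of the loss, a collision raises the loss by at most $\beta$ times the change in $\langle H_{\rm tot}\rangle$. By Lemma 9 this is at most $\beta\Delta$. The same argument shows that $\mathcal D$ does not raise the loss. Therefore

$$
L_i-L_{i-1}\le\beta\,\mathrm{Tr}\big[\varrho_{i-1}\big(H(s_i)-H(s_{i-1})\big)\big]+N\beta\Delta .
$$

By Eq. (C5) and Fact 4, the first term on the right equals

$$
\ln Z_{s_{i-1}}-\ln Z_{s_i}+O(n\delta/J)+O(n^2/J^2).
$$

Summing over $i$ and using Eq. (C1) gives $L_J\le-\ln Z+O(n\delta)$.

*Compilation.* In this paragraph, "polynomial" refers to $n/(\delta\eta)$ and to $1/\zeta$, where $\zeta$ is the operator-norm error allowed in each controlled unitary.

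Replace the integral in Eq. (C2) by a Riemann sum with polynomially many points, and apply the first-order Trotter formula. This approximates $U_P$ by a product of polynomially many factors

$$
e^{iH_{\rm tot}t}\,e^{-i\theta P\otimes\Pi(0)}\,e^{-iH_{\rm tot}t},\qquad|t|\le\tau .
$$

Trotterize these time evolutions, and those in $\mathcal D$, as well. Each resulting gate, together with its controls, acts on $O(\log(n/(\delta\eta)))$ qubits. It can therefore be decomposed efficiently into polynomially many two-qubit gates without extra workspace [33]. Swap gates adapt the circuit to any connected hardware graph and do not affect the loss.

Compilation changes every intermediate state by $O(JN\zeta)$ in trace norm. It leaves the number $m$ of feedforward operations unchanged. By Eq. (3), the loss changes by $O\big(nJN\zeta+m\sqrt{JN\zeta}\big)$. This is at most $\delta$ for some $\zeta=1/\mathrm{poly}(n/(\delta\eta))$.

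The same $O(\log(n/(\delta\eta)))$ bath and control qubits are reused throughout. This completes the proof. ∎

## References

[1] A. Deshpande, M. Hinsche, K. Najafi, K. Sharma, R. Sweke and C. Zoufal, *Dynamic parameterized quantum circuits: expressive and barren-plateau free*, arXiv:2411.05760.

[2] Y. Ilin and I. Arad, *Dissipative variational quantum algorithms for Gibbs state preparation*, arXiv:2407.09635.

[3] E. Zapusek, K. Kirova, W. Hahn, M. Marthaler and F. Reiter, *Variational quantum thermalizers based on weakly-symmetric nonunitary multi-qubit operations*, arXiv:2502.09698.

[4] F. G. S. L. Brandão and M. J. Kastoryano, *Finite correlation length implies efficient preparation of quantum thermal states*, Commun. Math. Phys. **365**, 1 (2019).

[5] C.-F. Chen and C. Rouzé, *Quantum Gibbs states are locally Markovian*, arXiv:2504.02208.

[6] M. Esposito, K. Lindenberg and C. Van den Broeck, *Entropy production as correlation between system and reservoir*, New J. Phys. **12**, 013013 (2010).

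[7] D. Reeb and M. M. Wolf, *An improved Landauer principle with finite-size corrections*, New J. Phys. **16**, 103011 (2014).

[8] A. B. Boyd, D. Mandal and J. P. Crutchfield, *Thermodynamics of modularity: structural costs beyond the Landauer bound*, Phys. Rev. X **8**, 031036 (2018).

[9] S. Vaikuntanathan and C. Jarzynski, *Dissipation and lag in irreversible processes*, EPL **87**, 60005 (2009).

[10] H. Wu, J. Köhler and F. Noé, *Stochastic normalizing flows*, NeurIPS (2020).

[11] J. Martyn and B. Swingle, *Product spectrum ansatz and the simplicity of thermal states*, Phys. Rev. A **100**, 032107 (2019).

[12] G. Verdon, J. Marks, S. Nanda, S. Leichenauer and J. Hidary, *Quantum Hamiltonian-based models and the variational quantum thermalizer algorithm*, arXiv:1910.02071.

[13] M. Consiglio et al., *Variational Gibbs state preparation on NISQ devices*, arXiv:2303.11276.

[14] C.-F. Chen, M. J. Kastoryano and A. Gilyén, *An efficient and exact noncommutative quantum Gibbs sampler*, arXiv:2311.09207.

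[15] C. Rouzé, D. Stilck França and Á. M. Alhambra, *Efficient thermalization and universal quantum computing with quantum Gibbs samplers*, arXiv:2403.12691.

[16] R. Ma, V. Khemani and S. Sang, *Circuit-based characterization of finite-temperature quantum phases and self-correcting quantum memory*, arXiv:2509.15204.

[17] C. Yin and V. Khemani, *Fast mixing and thermal phases from strong decay of correlations*, arXiv:2611.17433.

[18] C. Rouzé and D. Stilck França, *Rapid mixing of Gibbs samplers via quantum Dobrushin–Shlosman conditions*, arXiv:2610.03578.

[19] H. Hakoshima, A. Iwaki and N. Yoshioka, *Polylog-depth quantum thermal simulation via local recovery channels*, arXiv:2609.39674.

[20] L. Kim, *Rapid mixing of quantum spin chains at any finite temperature*, arXiv:2610.01190.

[21] S. Pilatowsky-Cameo, G. Styliaris, A. Bakshi and D. Malz, *One-dimensional quantum Gibbs states in constant circuit depth*, arXiv:2609.35973.

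[22] E. Bilgin and S. Boixo, *Preparing thermal states of quantum systems by dimension reduction*, Phys. Rev. Lett. **105**, 170405 (2010).

[23] N. Berger, C. Kenyon, E. Mossel and Y. Peres, *Glauber dynamics on trees and hyperbolic graphs*, Probab. Theory Relat. Fields **131**, 311 (2005).

[24] W. Guo, M. Tao and Y. Chen, *Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling*, arXiv:2407.16936.

[25] B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu, *Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses*, arXiv:2411.09075.

[26] M. Creutz, *Microcanonical Monte Carlo simulation*, Phys. Rev. Lett. **50**, 1411 (1983).

[27] J. Åberg, *Catalytic coherence*, Phys. Rev. Lett. **113**, 150402 (2014).

[28] Z. Ding, Y. Zhan, J. Preskill and L. Lin, *End-to-end efficient quantum thermal and ground state preparation made simple*, arXiv:2508.05703.

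[29] M. B. Hastings, *Quantum belief propagation: an algorithm for thermal quantum systems*, Phys. Rev. B **76**, 201102 (2007).

[30] Á. Capel, M. Moscolari, S. Teufel and T. Wessel, *From decay of correlations to locality and stability of the Gibbs state*, Commun. Math. Phys. **406**, 43 (2025).

[31] S. Bravyi, M. B. Hastings and F. Verstraete, *Lieb–Robinson bounds and the generation of correlations and topological quantum order*, Phys. Rev. Lett. **97**, 050401 (2006).

[32] D. Petz, *Quasi-entropies for finite quantum systems*, Rep. Math. Phys. **23**, 57 (1986).

[33] A. Barenco et al., *Elementary gates for quantum computation*, Phys. Rev. A **52**, 3457 (1995).
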